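# Online scaling of service chains with buffers and an end-to-end deadline: a constant competitive ratio for boundedly many start-up scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service chain passes requests through $n$ network functions, each run on an integer number of machines that cost money to start and to keep on. We give a deterministic controller that serves arbitrary, unknown traffic and respects the end-to-end deadline and all internal buffer limits. Its cost is $O(\log^3(2+k))$ times that of the best schedule in hindsight. Here $k$ counts the binary orders of magnitude among the start-up costs, measured in running time, that lie below the deadline. For bounded $k$ the ratio is therefore constant, whatever the chain length, traffic, speeds and prices. With fixed, prepaid buffers it is also $O((\log\log n)^3)$ for every $k$, and it is $O(1)$ if each such buffer is absent or unlimited. We assume fluid traffic, a free and unlimited entry queue, and machines that boot within a third of the deadline. We do not bound the controller's running time.

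## 1. Introduction

Millnert, Eker and Bini [1] modelled a virtual network service as a chain of fluid queues whose machines are switched on and off. They asked for the cheapest way to meet buffer limits and an end-to-end (E2E) deadline. They optimized two families of periodic schedules under a constant input, and named time-varying input as the next step.

Time-varying input raises a basic question: does the price of not knowing the future grow with the length of the chain? The functions cannot be scaled separately. One that is cheap to restart may prefer to work in bursts, and the delay caused by those bursts depends on the capacity rented elsewhere in the chain.

Under the assumptions of Section 2, this paper contributes

- an online controller whose competitive ratio is bounded in terms of the number of start-up scales alone (Theorem 1);
- a rounding lemma, which turns a random schedule that respects each capacity with high probability into one schedule that respects all of them up to a constant factor;
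- a construction of variable-size batches from a square-function bound on request trajectories, and a way to impose finite buffers on it without lengthening it.

### Related works

The later papers [2], [3] study feedback and deadline guarantees in forwarding graphs. We know of no published competitive bound for the model of [1].

Competitive scaling of a single server pool was studied by Lin et al. [4]. Wang et al. [5] obtain the randomized ratio $e/(e-1)$ for a service chain. In their model traffic is served in the slot in which it arrives, so the machine counts of different functions decouple. Deadlines and wake-up costs are combined, for a single stage, by Chen et al. [6] and Bidlingmaier [7]. The latter also cuts time into blocks that cost one wake-up. Vaze and Nair [8] obtain a ratio independent of the number of servers for speed scaling in a tandem of identical servers, without start-up costs or deadlines.

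Our controller is a rent-or-buy rule, related to the combinatorial ski rental of Zhang and Conitzer [9]. The rounding lemma is an approximate form of fractional subadditivity [10]. Lemma 2 is a monotone variant of Jones's travelling salesman inequality [11], and Lemma 5 is a Whitney-type construction [12]. Nested power-of-two batches go back at least to Roundy [13]. Longest paths are the standard description of timed event graphs [14].

## 2. Problem formulation

### 2.1 Input model

The cumulative input $R(t)$ is nondecreasing, zero for $t\le0$, and eventually constant. It is otherwise arbitrary. At time $t$ the controller knows $R$ only up to $t$. Every request has the E2E deadline $D>0$.

### 2.2 Service model

Function $i\in\{1,\dots,n\}$ runs $m_i(t)$ machines of speed $s_i>0$, where $m_i$ is a nonnegative integer step function of bounded support. Its cumulative service $S_i$ is Lipschitz, with $S_i(0)=0$ and $0\le S_i'\le s_im_i$. Put $S_0=R$ and $q_i=S_{i-1}-S_i$. A schedule is *feasible* if
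$$0\le q_i(t)\le Q_i,\qquad S_n(t+D)\ge R(t)\qquad\text{for all }i,t.$$
The limits $Q_2,\dots,Q_n\in[0,\infty]$ are given, and $Q_1=\infty$.

Our controller fixes every start $D/3$ in advance, so machines may take that long to boot. If booting takes positive time and bursts are unbounded, an unlimited entry queue is unavoidable.

### 2.3 Cost model

A machine of function $i$ costs $c_i>0$ per time unit, and starting it costs $c_i\Delta_i$. The *start-up scale* $\Delta_i>0$ is arbitrary. If function $i$ makes $N_i$ starts, the total cost is
$$J=\sum_iJ_i^{\mathsf c}+\sum_{i\ge2}\beta_i\int\max_{[t-D,t]}q_i\;dt,\qquad J_i^{\mathsf c}=c_i\Big(\int m_i\,dt+\Delta_iN_i\Big).$$
Thus buffer space has price $\beta_i\ge0$ and stays reserved for time $D$ after its last use. The case $\beta=0$ describes fixed buffers as in [1]. Their reservation cost is the same for all schedules, so adding it does not worsen the ratio.

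The maximum of $m_i$ on an interval is at most its mean plus its variation there. Hence, for any family of open intervals $I$ of length at least $\Delta_i$ that covers no instant more than $\lambda$ times,
$$c_i\Delta_i\sum_I\max_Im_i\le2\lambda J_i^{\mathsf c}.\tag{1}$$

### 2.4 Problem definition

A controller is *$\rho$-competitive* if, on every input, it is feasible and pays at most $\rho$ times the cost of any feasible schedule. Let $k$ be the number of distinct values of $\lfloor\log_2\Delta_i\rfloor$ among the functions with $\Delta_i<D$. Throughout, $C$ denotes an absolute constant that may change from line to line.

**Theorem 1.** *Every chain in the above model has a deterministic $C\Lambda$-competitive controller, where*

- *(a) $\Lambda=\ln^3(2+k)$ in general;*
- *(b) $\Lambda=\ln^3(2+\ln n)$ if $\beta=0$;*
- *(c) $\Lambda=1$ if $\beta=0$ and every $Q_i\in\{0,\infty\}$.*

The controller and the schedule it is compared with have the same deadline, buffer limits and machine speeds.

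## 3. Machine switching scheme

Put $H=D/3$. Call function $i$ *fast* if $\Delta_i<H$, and *slow* otherwise.

A *plan* for a volume $V>0$, all present at time $0$, is a schedule that serves it within $[0,H]$, together with finite reservations $B_i$ satisfying $q_i\le B_i\le Q_i$ for $i\ge2$. Its *fleet* is the vector of peak machine counts of the slow functions. Its *rent* is
$$\phi=\sum_{i\text{ fast}}J_i^{\mathsf c}+D\sum_{i\ge2}\beta_iB_i.$$
Let $\Phi_V(m)$ be the infimum rent of plans with fleet at most $m$. It is finite if $s_jm_j\ge V/H$ for all slow $j$, since the whole chain can then run at rate $V/H$.

A schedule of duration $\lambda H$, with $\lambda$ an integer, can be *compressed* to the plan $S_i(\lambda t)$, $\lambda m_i(\lambda t)$. This multiplies the fleet and the rent by at most $\lambda$.

**Example.** Let $N$ slow functions of capacity $\mu$ alternate with $N$ fast ones that serve a batch almost instantly for a cost of $1$. With $b$ equal batches, the chain needs time about $(b+N-1)V/(b\mu)$. For $\mu=2V/H$ this scheme needs $b\approx N$ and pays a rent near $N^2$. For $\mu=2NV/H$ one batch suffices, and the rent is near $N$. A fleet far larger than the traffic requires can thus be worth holding.

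The next lemma is proved in Sections 4–6.

**Lemma 1 (rounding).** *There is an absolute integer $C_0$ with the following property. Let a random plan for $V$ take finitely many values. If, for each slow $j$, its fleet exceeds $m_j$ at $j$ with probability at most $1/100$, then*
$$\Phi_V(C_0m)\le C_0\Lambda\,\mathbb E\phi.$$

Suppose there is a slow function and $g=\Phi_V(C_0m)$ is finite. Call a fleet $m'$ *cheap* if $\Phi_V(m')<g/(C_0\Lambda)$. There are weights $\lambda_j\ge0$ on the slow functions, with sum $1$, such that
$$\sum_{j:\,m'_j>m_j}\lambda_j\ge\frac1{100}\qquad\text{for every cheap }m'.\tag{2}$$
Otherwise the minimax theorem, applied to the finitely many sets $\{j:m'_j>m_j\}$, gives a random cheap fleet that exceeds each $m_j$ with probability below $1/100$. Choosing for each such fleet a plan of rent below $g/(C_0\Lambda)$ contradicts Lemma 1.

**The controller.** Let $V_w$ be the volume arriving in the window $((w-1)H,wH]$. For each slow $j$, group the windows into *terms* of $\lceil\Delta_j/H\rceil$ consecutive windows. At the start of each of its terms, $j$ has a count $m_j=0$ and an empty account. At time $wH$, if $V_w>0$, do the following.

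1. Raise every $m_j$ to at least $\lceil V_w/(s_jH)\rceil$.
2. Run an auxiliary clock from $0$ to $1$. Charge account $j$ at rate $\lambda_jg$, using the current $g=\Phi_{V_w}(C_0m)$ and the weights (2). When an account reaches $c_j\Delta_j$, empty it, add one to $m_j$, and recompute $g$ and $\lambda$.
3. Choose a plan with fleet at most $C_0m$ and rent at most $2g$. Execute it during $[(w+1)H,(w+2)H]$.

During that interval each slow $j$ runs $C_0m_j$ machines, also when $V_w=0$. Step 2 terminates because $g$ never increases. It is omitted if there is no slow function. If there is no fast function, a plan of rent zero exists.

*Proof of Theorem 1.* Plans do not overlap, and each request leaves within $3H=D$. So the controller is feasible.

Fix a feasible schedule of cost $J^*$. For each term of a slow $j$, let $m_j^*$ be its peak machine count during that term and the following $D$ time units. By (1),
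$$\sum_j\sum_{\text{terms}}c_j\Delta_jm_j^*\le CJ^*.\tag{3}$$

Restrict this schedule to the requests of window $w$ and to the interval $[(w-1)H,wH+D]$, and compress it by $4$. These intervals have bounded overlap. The extra starts of fast machines created by the restriction are bounded by (1). Each peak queue was paid for during the $D$ time units that followed it. Hence
$$\sum_{w:\,V_w>0}\Phi_{V_w}(4m^*)\le CJ^*,\tag{4}$$
where $m^*$ refers to the terms containing $w$.

While $4m^*$ is not cheap, the total charging rate is at most $C_0\Lambda\Phi_{V_w}(4m^*)$. While it is cheap, at least $1/100$ of the charge goes to accounts with $m_j<4m_j^*$. An account receives at most $4c_j\Delta_jm_j^*$ per term in that state. By (3) and (4), all charges total at most $C\Lambda J^*$.

Each rent is at most twice the charge of its window. The actual cost of fast machines and buffers is at most twice the total rent. Each increment of $m_j$ costs at most $3C_0c_j\Delta_j$. Increments from Step 2 are covered by the charges, up to a constant factor. Those from Step 1 number at most $4m_j^*$ per term, and are covered by (3). If there is no slow function, (4) bounds the rents directly. ∎

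## 4. Design of service rates

Fix the random plan of Lemma 1. In this section we extract from it one deterministic rate per function and one batch size per fast function.

Pick a request $y$ uniformly from $(0,V)$, independently of the plan. It leaves function $i$ at time $T_i(y)=\inf\{t:S_i(t)>y\}$. Place the functions on a line at the points
$$x_i=\mathbb ET_i(y)+iH/n\in[0,2H].$$
The *trajectory* $f_y$ interpolates the points $(x_i,T_i(y))$ linearly and is constant outside $[x_1,x_n]$. It is nondecreasing, takes values in $[0,H]$, and has expected slope at most $1$. Its *bend* on a closed interval $I$ is
$$b_y(I)=\sup_{[x-h,x+h]\subseteq I}|f_y(x-h)-2f_y(x)+f_y(x+h)|.$$
Define
$$d(I)=\big(\mathbb E\,b_y(I)^{2/3}\big)^{3/2}+\frac Hn\,\mathbf 1[I\text{ contains at least two of the }x_i].$$
Then $d$ increases with $I$, and $d(I)\le2|I|$. Write $d(x,h)=d([x-h,x+h])$ and $d_{ij}=d(x_i,|x_i-x_j|)$. In particular $d_{ii}=0$.

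**Lemma 2.** *The function $W(x)=\sum_{h\in2^{\mathbb Z}}d(x,h)^2/h^2$ satisfies $\int W\le CH$.*

*Proof.* Fix a trajectory $f$ and a dyadic grid. For a grid interval $I$, let $M_I$ be the mean slope of $f$ on $I$, and $M_I\pm e_I$ the mean slopes on its halves. Put $E_I=|I|e_I^2/(1+M_I)^2$.

Splitting $I$ into its halves lowers $|I|\ln(1+M_I)$ by at least $E_I/2$. The sum of $|I|\ln(1+M_I)$ over one generation lies in $[0,H]$. Hence $\sum_IE_I\le2H$.

Let $\eta$ be the largest vertical distance of $f$ from its chord on $I$, so that $b_y(I)\le4\eta$. Suppose $\eta>0$. Put $N=1+M_I$, and let $L$ be the least integer with $2^{-L}|I|N\le\eta/2$. By monotonicity, some grid point of depth $L$ in $I$ is at distance at least $\eta/2$ from the chord.

Let $I=I_0\supset I_1\supset\cdots$ be successive grid intervals containing that point. For $\ell<L$ we have $1+M_{I_\ell}\le N+2\eta/|I_\ell|\le5N$. Adding the successive midpoint displacements gives
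$$\eta\le\sum_{\ell<L}|I_\ell||e_{I_\ell}|\le5N\sum_{\ell<L}\sqrt{2^{-\ell}|I|E_{I_\ell}}.$$
By Cauchy–Schwarz, $b_y(I)^2/(N^2|I|)\le C\sum_\ell2^{-\ell/2}E_{I_\ell}$. Each interval has one ancestor per generation, so the sum over all $I$ is at most $CH$.

Hölder's inequality and $\mathbb EN\le2$ give $(\mathbb Eb_y^{2/3})^3\le4\,\mathbb E(b_y^2/N^2)$. The indicator in $d$ affects at most $n$ intervals per generation, all of length at least $H/n$. Therefore $\sum_Id(I)^2/|I|\le CH$.

Apply this to the standard grid and to the grid $2^\ell([0,1]+\mathbb Z+(-1)^\ell/3)$. For dyadic $h$, each $[x-h,x+h]$ lies in an interval of length $8h$ from one of the two. Integrating over $x$ proves the lemma. ∎

We next look at the requests around $y$. Put $\tau_i(a)=T_i(y+a)-T_i(y-a)$, or $\infty$ if one of $y\pm a$ lies outside $(0,V)$. Function $i$ *shows* the rate $r$ if $r\le s_i$, or if $\tau_i(a)\le t$ and $a/t\ge r$ for some $a,t>0$. In either case its peak capacity $s_i\max m_i$ is at least $r$.

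Let $B_{ij}$ be the sum of the reservations between functions $i$ and $j$, and put $P_{ij}=\mathbb EB_{ij}$. For fast $i$, cut time into slots of length $\Delta_i$, let $\mu_w$ be its peak capacity in slot $w$, and set $\sigma_i=V/\mathbb E\sum_w\mu_w$. Since $V\le\Delta_i\sum_w\mu_w$, and by (1),
$$\sigma_i\le\Delta_i,\qquad \frac{c_i\Delta_iV}{s_i\sigma_i}\le2\,\mathbb EJ_i^{\mathsf c}.\tag{5}$$

**Lemma 3.** *There are random variables $\xi_{ij}\ge0$ and $\xi_i\ge1$, each with moment of order $2/3$ at most $C$, such that almost surely:*

1. *If $a\ge2B_{ij}$, then $\tau_j(a/2)\le\tau_i(a)$.*
2. *For every $a$, $\tau_j(a/2)\le2\tau_i(a)+\xi_{ij}d_{ij}$.*
3. *If a fast $i$ shows $r$, then there are $a>0$ and $t\ge\Delta_i$ with $\tau_i(a)\le t$ and $a/t\ge\sigma_ir/(\xi_i\Delta_i)$.*

*Proof.* Part 1 follows from $T_i(u)\le T_j(u)\le T_i(u+B_{ij})$ for $i<j$, used in either direction.

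For part 2, let $i\ne j$ and take bends on the interval that defines $d_{ij}$. For $u<u'$, the function $f_{u'}-f_u$ is nonnegative. Its second difference at $x_j,\ x_i,\ 2x_i-x_j$ therefore gives
$$T_j(u')-T_j(u)\le2\big(T_i(u')-T_i(u)\big)+b_u+b_{u'}.$$
Let $G$ be the centred Hardy–Littlewood maximal function of $u\mapsto b_u^{1/3}\mathbf 1_{(0,V)}(u)$ at $y$. We can choose $u\in[y-a,y-a/2]$ and $u'\in[y+a/2,y+a]$ with $b_u,b_{u'}\le64G^3$. Take $\xi_{ij}=128G^3/d_{ij}$. The maximal operator is bounded on $L^2(\mathbb R)$ [12], so $\mathbb EG^2\le Cd_{ij}^{2/3}$.

For part 3, let $Y_w\ni y$ be the interval of requests served in slot $w$. Let $a^*$ be half the distance from $y$ to the nearer end of $Y_w$. Put
$$\hat\mu_w=\mu_{w-1}+\mu_w+\mu_{w+1},\qquad\xi_i=\max(1,\sigma_i\hat\mu_w/a^*).$$
If $r$ is shown by a pair with $t\ge\Delta_i$, keep that pair. Otherwise $r\le\hat\mu_w$, and the pair $(a^*,\Delta_i)$ works. By Hölder's inequality,
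$$\mathbb E\xi_i^{2/3}\le1+\frac CV\,\mathbb E\sum_w(\sigma_i\hat\mu_w)^{2/3}|Y_w|^{1/3}\le C.\qquad∎$$

**Lemma 4.** *In cases (b) and (c), where reservations are free, choose them as in the proof. There are rates $r_j\ge\max(s_j,V/H)$, and sizes $0<A_i\le V$ for fast $i$, such that*
$$r_j\le s_jm_j\quad\text{for slow }j,\tag{6}$$
$$A_i\le r_j(\Delta_i+d_{i'j})\quad\text{for fast }i\text{ and all }i',j\text{ with }P_{ii'}\le A_i,\tag{7}$$
$$\sum_{i\text{ fast}}c_i\Delta_i\,\frac{r_i}{s_i}\,\frac V{A_i}\le C\Lambda\,\mathbb E\phi.\tag{8}$$

*Proof.* Let $K=C_1\Lambda$, with $C_1$ a large absolute constant.

**Case (a).** Start from the rates $r_j^0=\max(s_j,V/H)$, and always keep $A_i=\sigma_ir_i/K$. Then (8) follows from (5).

Repeatedly fix the unfixed function $i$ of largest current rate. If it is fast, raise the other rates just as far as (7) requires for this $i$. These requirements are at most $r_i/K$, so fixed rates never change. At the end (7) holds.

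We claim that each $j$ has peak capacity at least $r_j$ with probability greater than $1/100$. For slow $j$ this gives (6). For fast $j$, Markov's inequality then gives $r_j\le100V/\sigma_j$, so $A_j\le V$.

We use only two facts about the initial rates. Function $j$ has peak capacity at least $r_j^0$ with probability at least $1/2$. It also shows $r_j^0/16$ with probability at least $1/24$ (take $a=V/16$ and $t=H$). The first fact proves the claim if $r_j$ was never raised.

Otherwise, trace the raises backwards. This gives functions $i_0,\dots,i_L=j$, of which only $i_0$ has its initial rate, and the functions $i'_0,\dots,i'_{L-1}$ used in (7). Write $r_u,A_u,\Delta_u$ for the values at $i_u$. Put $d_u=d_{i'_ui_{u+1}}$, $\zeta_u=\xi_{i'_ui_{u+1}}$ and $g_u=1+d_u/\Delta_u$. Then
$$r_{u+1}=\frac{A_u}{\Delta_ug_u},\qquad\frac{A_u}{\Delta_u}\le\frac{r_u}K,\qquad P_{i_ui'_u}\le A_u.$$

Cut $0,\dots,L-1$ greedily into *segments*. A segment starting at $v$ continues as long as $\Delta_u\le2\Delta_vg_v\cdots g_{u-1}$. The start-up scale more than doubles from one segment start to the next, so there are at most $k$ segments. For a segment of length $\lambda$, with $\Gamma=g_v\cdots g_{v+\lambda-1}$, we get
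$$A_u\le2K^{v-u}A_v,\qquad d_u\le2\Delta_v\Gamma,\qquad r_{v+\lambda}\le K^{1-\lambda}\frac{A_v}{\Delta_v\Gamma}.\tag{9}$$

To the $\nu$-th segment attach
$$X_\nu=\xi_{i_v}\max\Big\{1,\ 16\cdot2^{-\lambda}\Big(1+2\sum_u\zeta_u\Big)\Big\}.$$
Cauchy–Schwarz and the subadditivity of $x^{2/3}$ give $\mathbb EX_\nu^{1/3}\le C$. So $\sum_\nu X_\nu^{1/3}/\nu\le C\ln(2+k)$ with probability at least $99/100$. For large $C_1$, the inequality of arithmetic and geometric means then yields
$$X_1\cdots X_\nu\le(2^{-15}K)^\nu\qquad\text{for every }\nu.\tag{10}$$
By Markov's inequality and a union bound, with probability at least $1-1/128$,
$$B_{i_ui'_u}\le2^{8+\nu+u-v}A_u\qquad\text{for every }\nu\text{ and every }u\text{ in segment }\nu.\tag{11}$$
With probability greater than $1/100$, therefore, (10) and (11) hold and $i_0$ shows one sixteenth of its rate. Assume this.

Put $U_\nu=K^\nu/(16X_1\cdots X_\nu)$, so that $U_\nu\ge2^{\nu+10}$ for $\nu\ge1$. We prove by induction that the function reached after $\nu$ segments shows $U_\nu$ times its rate.

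Suppose $i_v$ shows $U_{\nu-1}r_v$, and put $U'=KU_{\nu-1}/\xi_{i_v}\ge U_\nu$. Part 3 of Lemma 3 gives $a$ and $t\ge\Delta_v$ with $\tau_{i_v}(a)\le t$ and $a/t\ge U'A_v/\Delta_v$.

Move from $i_u$ to $i'_u$ by part 1, and from there to $i_{u+1}$ by part 2. Part 1 applies because $4^{v-u}a\ge2B_{i_ui'_u}$, by (9) and (11). At the end of the segment,
$$\tau_{i_{v+\lambda}}(4^{-\lambda}a)\le2^\lambda\Big(t+\sum_u\zeta_ud_u\Big)\le2^\lambda t\,\Gamma\Big(1+2\sum_u\zeta_u\Big).$$
By (9) and $K\ge16$, the rate shown is at least
$$\frac{U'K^{\lambda-1}8^{-\lambda}}{1+2\sum_u\zeta_u}\,r_{v+\lambda}\ge U_\nu\,r_{v+\lambda}.$$
This completes the induction and proves the claim.

**Case (b).** Take $B_i=\min(Q_i,V)$ in every plan, so that $B_{ij}=P_{ij}$. Call a fast $i$ *tiny* if $\Delta_i\le H/n$. We change the initial rates so that only the first segment can start at a tiny function.

For a time interval $I$, put $Y=S_i(I)$ and $e_i(I)=(|Y|-\operatorname{dist}(y,Y))_+$. For tiny $i$ define the random variables
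$$\mathsf r_i=\max\Big(s_i,\ \sup_I\frac{e_i(I)}{|I|}\Big),\qquad\mathsf A_i=\sup_Ie_i(I)\min\Big(1,\frac{\Delta_i}{|I|}\Big).$$
Note that $\mathsf r_i$ lies between $V/H$ and the peak capacity. Since $|e_i(I)-e_j(I)|\le2P_{ij}$,
$$\mathsf A_i\ge4P_{ij}\ \Longrightarrow\ \mathsf r_j\ge\mathsf A_i/(2\Delta_i).\tag{12}$$

If $|I|\ge\Delta_i$, then $e_i(I)/|I|\le\mathsf A_i/\Delta_i$. Otherwise $I$ lies in two adjacent slots, which serve an interval $\hat Y\supseteq Y$ with some peak capacity $\hat\mu$. If $e_i(I)>0$, then $y$ lies in the concentric triple $3\hat Y$, and
$$\frac{e_i(I)}{|I|}\le\hat\mu\Big(1-\frac{\operatorname{dist}(y,\hat Y)}{|\hat Y|}\Big)\le\frac{2\hat\mu\,\mathsf A_i}{|\hat Y|}.$$
The last expression also bounds $s_i$ when $y\in\hat Y$. Summing over pairs of adjacent slots gives $\mathbb E(\mathsf r_i/\mathsf A_i)\le13/\sigma_i$.

Let $r_i^\theta$ and $A_i^\theta$ be the largest values that $\mathsf r_i$ and $\mathsf A_i$ respectively reach with probability at least $1-\theta$. These also satisfy (12). By the rearrangement inequality, $\int_0^1r_i^\theta/A_i^\theta\,d\theta\le13/\sigma_i$. Put $\sigma_i'=\min(\sigma_i,A_i^\theta/r_i^\theta)$. Then some $\theta\in(0,1/2)$ satisfies
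$$\sum_{i\text{ tiny}}\frac{c_i\Delta_i}{s_i\sigma'_i}\le27\sum_{i\text{ tiny}}\frac{c_i\Delta_i}{s_i\sigma_i}.$$

Run the construction of case (a) with $r_i^0=r_i^\theta$ and $A_i=\sigma_i'r_i/K$ for tiny $i$. The bound (8) is preserved, and the argument for the claim is unaffected by $\sigma_i'\le\sigma_i$.

The first fact about initial rates is clear. For the second, suppose $r_i^\theta>s_i$. In each plan, the requests with $\mathsf r_i\ge r_i^\theta$ are covered by open intervals $3Y$ with $|Y|/|I|>r_i^\theta/2$. Every finite family of intervals has a disjoint subfamily covering half of its union. So the middle halves of these intervals $Y$ have probability at least $\frac12\cdot\frac12\cdot\frac16=\frac1{24}$. At those requests, $a=|Y|/5$ shows the rate $r_i^\theta/10$.

If $i_0$ and $i_1$ are both tiny, then $i_0'\ne i_1$, since otherwise (12) shows that no raise was needed. Hence $d_0\ge H/n$, or one of $i_0,i_1$ is not tiny. In each case every segment after the first starts at a function with $\Delta>H/n$. There are thus at most $2+\log_2n$ segments, and (10) holds with the $\Lambda$ of case (b).

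**Case (c).** In every plan, give each unlimited buffer the same reservation, larger than $H\max_jr_j^0$. Use the construction of case (a). Then $P_{ii'}\le A_i$ forces $B_{ii'}=0$, so part 1 of Lemma 3 always applies. We now need (10) only for the last $\nu$. Markov's inequality for the average of the $X_\nu^{1/3}$ provides it with constant $K$. ∎

## 5. Design of batches

We now build a schedule with these rates, ignoring the buffers for the moment. Let $p_j=1/r_j$ be the *pace* of function $j$, and let $p_{\max}\le H/V$ be the largest pace. Put
$$p(x,h)=\max\{p_j:|x_j-x|\le h\},\qquad\max\emptyset=0.$$

**Lemma 5.** *To each positive $1$-Lipschitz function $\delta$ one can assign a smooth function $\pi^\delta$, nondecreasing in $\delta$, such that*
$$p(x,0)\le\pi^\delta(x)\le p(x,\delta(x)/2),\qquad|(\pi^\delta)^{(\nu)}(x)|\le C\,\frac{p(x,\delta(x))}{\delta(x)^\nu}\quad(\nu=1,2).$$

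*Proof.* Let $\varphi_h$ be the dilate to $[-h,h]$ of a fixed smooth probability density on $[-1,1]$. Put $\Pi_h=p(\cdot,3h)*\varphi_h$. Then $p(x,2h)\le\Pi_h(x)\le p(x,4h)$, so $\Pi_h\le\Pi_{2h}$. Define
$$\pi^\delta=p_{\max}-\sum_I(\mathbf 1_I*\varphi_{|I|})\,(\Pi_{2|I|}-\Pi_{|I|}),$$
summing over the dyadic intervals $I$ with $30|I|\ge\delta(\text{centre of }I)$. The sum is locally finite and its terms are nonnegative, which gives monotonicity in $\delta$.

Fix $x$, and let $h$ be the least power of two with $h\ge\delta(x)/28$. Among the terms whose support contains $x$, all with $|I|\ge h$ are present and none with $|I|\le h/4$ is. So near $x$ the function $\pi^\delta$ is $\Pi_h$ minus boundedly many terms with $|I|=h/2$, and it lies between $\Pi_{h/2}$ and $\Pi_h$. All the bounds follow from $4h<\delta(x)/2$. ∎

We also set $\pi^\infty=p_{\max}$. A *block* of level $\ell\ge0$ is a half-open dyadic subinterval of $[0,V)$ of length $a_\ell=2^{-\ell}V$.

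**Lemma 6.** *There are functions $\Theta_1\le\dots\le\Theta_n$ from $[0,V)$ to $[0,CH]$ such that:*

1. *$\Theta_j(y')-\Theta_j(y)\ge p_j(y'-y)$ for $y<y'$.*
2. *For each fast $i$, $[0,V)$ splits into at most $CV/A_i$ blocks of length at most $A_i/2$. On each of them, every $\Theta_j$ with $P_{ij}\le A_i$ varies by at most $\Delta_i$.*

*Proof.* We halve blocks repeatedly, moving the trajectories of the two halves apart by an amount that depends on the position $x$. This perturbs their slopes, which must stay nonnegative. A process $Z$ records how much slope is left, and batches are made smaller where little is left.

**Markers.** For fast $i$, let $\mathcal N_i=\{j:P_{ij}\le A_i\}$, an interval of indices. Call $j$ *heavy* for $i$ if $p_jA_i>2\Delta_i$. By (7), no member of $\mathcal N_i$ is heavy, and $p_jA_i\le2d_{i'j}$ for heavy $j$ and $i'\in\mathcal N_i$.

Place a *marker* at the position of each end of $\mathcal N_i$. A marker $e$ has a position $x_e$, the size $A_e=A_i$, and a radius $\rho_e\in(0,\infty]$, its distance to the nearest function heavy for $i$. We have
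$$\max(|x-x_e|,\rho_e)\le2h\ \Longrightarrow\ A_e\,p(x,h)\le2d(x,8h),\tag{13}$$
because $p(x,h)\le p(x_e,3h)$ and the latter is attained by a heavy function.

**Recursion.** Fix $y$. Let $\epsilon_\ell=-1$ or $+1$ according as $y$ lies in the left or right half of its block of level $\ell$. Let $\varepsilon\le1/2$ be a small absolute constant. Starting from $Z_0=0$, put
$$\alpha_\ell(x)=a_\ell\big(1+e^{-Z_\ell(x)}\big).$$
Marker $e$ is *released* at the first level with $\alpha_\ell(x_e)\le\varepsilon A_e$. Define
$$\delta_\ell(x)=\min_{e\text{ released by level }\ell}\max(|x-x_e|,\rho_e),\qquad\pi_\ell=\pi^{\delta_\ell},$$
$$\gamma_\ell=\tfrac14\alpha_\ell\pi_\ell',\qquad Z_{\ell+1}=Z_\ell+\epsilon_\ell\gamma_\ell+\gamma_\ell^2.$$
An empty minimum is $\infty$, and $\delta_{-1}=\infty$. The functions $Z_\ell,\delta_\ell,\pi_\ell,\gamma_\ell$ depend on $y$ only through its block of level $\ell$. Also $\pi_{\ell+1}\le\pi_\ell$.

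**Invariants.** We prove by induction that
$$|Z_\ell'|\le\frac1{2\delta_{\ell-1}},\qquad|\gamma_{\ell-1}|\le\frac14.\tag{14}$$
The second bound implies $\alpha_{\ell-1}/4\le\alpha_\ell\le\alpha_{\ell-1}/\sqrt2$. Assume (14) up to $\ell$, and fix $x$. If $\delta_\ell=\infty$, all increments so far vanish. So suppose $\delta=\delta_\ell(x)$ is finite.

Take the least $\nu\ge0$ such that $v=\ell-\nu$ satisfies $\delta_{v-1}(x)-\delta_v(x)\ge2^{-\nu-1}\delta$. Then $\delta_v(x)\le2\delta$, and this value is attained by a marker $e$ released at level $v$. Since $\delta_{v-1}$ is $1$-Lipschitz or identically infinite,
$$|Z_v(x)-Z_v(x_e)|\le\frac12\int_0^{\delta_v(x)}\frac{du}{\delta_{v-1}(x)-u}\le\frac12\ln(1+2^{\nu+2}).$$
Therefore $\alpha_\ell(x)\le2^{-\nu/2}\sqrt{1+2^{\nu+2}}\,\varepsilon A_e\le3\varepsilon A_e$. By (13),
$$\alpha_\ell(x)\,p(x,h)\le6\varepsilon\,d(x,8h)\qquad\text{for }h\ge\delta_\ell(x).$$
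The same holds at all earlier levels.

For dyadic $h$, consider the levels $v\le\ell$ with $h/2<\delta_v(x)\le h$. Lemma 5 and (14) give $|\gamma_v|+h|\gamma_v'|\le C\alpha_v\,p(x,h)/h$ at $x$. Since $\alpha_v$ decays geometrically, the sum over these levels satisfies
$$\sum_v\big(|\gamma_v(x)|+h|\gamma_v'(x)|\big)\le C\varepsilon\,\frac{d(x,8h)}h\le C\varepsilon.\tag{15}$$
For small $\varepsilon$ this gives $|\gamma_\ell|\le1/4$. Summing over dyadic $h\ge\delta$ gives $|Z_{\ell+1}'|\le2\sum_v|\gamma_v'|\le1/(2\delta)$. This proves (14). Moreover, (15) yields $\sum_\ell\gamma_\ell^2\le C_2W$ for an absolute constant $C_2$.

**Order of the functions.** Put $\Theta_j(y)=\Theta(x_j,y)$, where
$$\Theta(x,y)=H+\int_0^x(1+2C_2W)+\frac14\sum_{\ell\ge0}\epsilon_\ell a_\ell\pi_\ell(x).$$
The last term is at most $H/2$ in absolute value. So $0\le\Theta_j\le CH$ by Lemma 2.

Let $\psi(z)=\ln(1+e^z)$. Then $0<\psi'<1$, $\psi''\le1/4$, and $\psi'(Z_\ell)\gamma_\ell=a_\ell\pi_\ell'/4$. Taylor's formula gives
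$$\psi(Z_{\ell+1})\le\psi(Z_\ell)+\tfrac14\epsilon_\ell a_\ell\pi_\ell'+2\gamma_\ell^2.$$
As $\psi>0$, every partial sum of $\frac14\sum\epsilon_\ell a_\ell\pi_\ell'$ is at least $-\ln2-2C_2W$. Hence $\Theta$ is nondecreasing in $x$.

**Paces.** We have $y=V/2+\frac14\sum\epsilon_\ell a_\ell$. So, up to a constant, $\Theta_j(y)-p_jy$ equals $\frac14\sum\epsilon_\ell a_\ell u_\ell$, where $u_\ell=\pi_\ell(x_j)-p_j$ is nonnegative and nonincreasing in $\ell$.

Suppose $y<y'$ lie in different halves of a block of level $\ell$. Passing from $y$ to $y'$ leaves the earlier terms unchanged and raises term $\ell$ by $a_\ell u_\ell/2$. Each of the two tails is at most $a_\ell u_\ell/4$ in absolute value. This proves part 1. The same tail estimate shows that $\Theta_j$ varies by at most $a_\ell\pi_\ell(x_j)$ on a block of level $\ell$.

**Blocks.** For fast $i$, take the maximal blocks in which both of its markers are released. Their length is at most $\varepsilon A_i\le A_i/2$.

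Let $j\in\mathcal N_i$ be at distance $\rho$ from the nearest heavy function. One of the two markers lies between them, so $\delta_\ell(x_j)\le\rho$ on such a block. Hence $\pi_\ell(x_j)\le2\Delta_i/A_i$. This also holds if no function is heavy. So $\Theta_j$ varies by at most $\Delta_i$ on the block.

For uniform $y$, the sequence $e^{-Z_\ell(x_e)}$ is a supermartingale, because $e^{-\gamma^2}\cosh\gamma\le1$. The release level $L\ge1$ of marker $e$ is a bounded stopping time, and $\alpha_L(x_e)>\varepsilon A_e/4$. The number of blocks at which $e$ is released is therefore
$$\mathbb E\frac V{a_L}\le\frac{4V}{\varepsilon A_e}\,\mathbb E\big(1+e^{-Z_L(x_e)}\big)\le\frac{8V}{\varepsilon A_e}.$$
Each of our blocks is a release block of one of the two markers. This proves part 2. ∎

## 6. Finite buffers

The schedule $\Theta$ may overflow the buffers. We retime it to fit the reservations $\bar B_i=\mathbb EB_i\le Q_i$.

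**Lemma 7.** *There are functions $\hat T_1\le\dots\le\hat T_n$ from $[0,V)$ to $[0,CH]$ such that:*

1. *$\hat T_j(y')-\hat T_j(y)\ge p_j(y'-y)$ for $y<y'$.*
2. *$\hat T_i(y)\le\hat T_{i-1}(y+\bar B_i)$ whenever $y+\bar B_i<V$.*
3. *For each fast $i$, $[0,V)$ splits into at most $CV/A_i$ intervals, on each of which $\hat T_i$ varies by at most $6\Delta_i$.*

*Proof.* Draw the pair $(i,y)$ at the point $(y,z)$ with $z=y+P_{1i}$. Each function becomes a diagonal. A *square* is the product of a block with a half-open interval of the same length, taken from the same grid extended to $[0,\infty)$.

For a square $\Box$ of side $a$, let $\omega(\Box)$ be the largest variation of $\Theta_j$ on its block, over the functions $j$ whose diagonal meets $\Box$. Each such $j$ has $p_ja\le\omega(\Box)$.

Consider finite walks made of the following moves.

| Move | From | To | Weight |
|---|---|---|---|
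| serve | $(i,y)$ | $(i,y')$ with $y'>y$ | $p_i(y'-y)$ |
| forward | $(i-1,y)$ | $(i,y)$ | $0$ |
| backward | $(i,y)$ | $(i-1,y+\bar B_i)$ | $0$ |
| reset of $\Box$ | $(i,y)\in\Box$ | $(i,y')\in\Box$ | $-6\omega(\Box)$ |

Let $\hat T_i(y)\ge0$ be the supremum weight of walks from $(1,0)$ to $(i,y)$. Once this is known to be finite, the moves give the ordering and parts 1 and 2.

For part 3, take a block of $i$ from Lemma 6. Above it, diagonal $i$ meets at most two squares of the same side. Every diagonal $j$ meeting one of them has $P_{ij}\le A_i$, so $\omega\le\Delta_i$ for both. The resets then give part 3.

It remains to prove $\hat T\le CH$.

**Shape of a walk.** Draw the moves other than resets as segments. Neither coordinate decreases along them. Order points by interleaving the binary digits of $y/V$ and $z/V$. In this order every square is an interval, and segments never go back.

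Among the squares that a walk resets, call the maximal ones its *boxes*. They are disjoint, and by the ordering the walk spends a single stretch in each.

Put $\chi=(y+z)/2$. A walk enters a box by its left or lower side and leaves by its right or upper side. So a complete crossing does not lower $\chi$. Suppose the walk serves at paces at most $p$ and is not contained in one box. Then the weight gathered outside its boxes is at most
$$p\,\big(\chi_{\rm end}-\chi_{\rm start}+a'/2+a''/2\big),\tag{16}$$
where $a'$ and $a''$ are the sides of the boxes containing its endpoints, or zero if there are none. The same holds for any piece of a walk, with that piece's own boxes.

**Inside a box.** A stretch in a box $\Box$ has weight at most $-2\omega(\Box)$. We prove this by induction on the number of resets.

The $\nu\ge1$ resets of $\Box$ itself cut the stretch into $\nu+1$ pieces. In each piece the boxes contribute at most zero by induction, and the rest contributes at most $2\omega(\Box)$ by (16). The total is at most $(2(\nu+1)-6\nu)\,\omega(\Box)\le-2\omega(\Box)$.

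**Loops.** A walk from $(j,y)$ to $(j,y')$ that serves at paces at most $p_j$ has weight at most $\Theta_j(y')-\Theta_j(y)$.

If the walk lies in one box, this follows from the previous step. Otherwise $y\le y'$ by the ordering. The boxes at the two ends meet diagonal $j$, so their negative weights absorb the last two terms of (16). The weight is then at most $p_j(y'-y)\le\Theta_j(y')-\Theta_j(y)$.

**Conclusion.** Let $i\le i'$. A walk from $(i,y)$ to $(i',y')$ within the functions $i,\dots,i'$ has weight at most $\Theta_{i'}(y')-\Theta_i(y)$. We prove this by induction on $i'-i$.

Let $j$ have the largest pace among these functions. The walk must visit $j$. The part between its first and last visits is a loop as above. The earlier part, if any, runs from $i$ to $j-1$ within that range. The later part, if any, runs from $j+1$ to $i'$ within that range. Apply the induction hypothesis to these parts, and $\Theta_{j-1}\le\Theta_j\le\Theta_{j+1}$ to the connecting forward moves.

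Every walk from $(1,0)$ extends to function $n$ by forward moves. So its weight is at most $CH$. ∎

*Proof of Lemma 1.* Put $S_i(t)=|\{y:\hat T_i(y)\le t\}|$. By Lemma 7, $S_i$ is $r_i$-Lipschitz, $0\le S_{i-1}-S_i\le\bar B_i$ for $i\ge2$, and service ends by time $CH$.

By (6), the fleet $m$ suffices. A fast $i$ runs $\lceil r_i/s_i\rceil\le2r_i/s_i$ machines during at most $CV/A_i$ intervals of length at most $6\Delta_i$. By (8), the fast functions cost at most $C\Lambda\,\mathbb E\phi$. The reservations $\bar B_i$ cost at most $\mathbb E\phi$. Compression by an absolute integer turns this schedule into the required plan. ∎

## 7. Summary

We have shown that a fluid service chain with a free, unlimited entry queue and boot times at most $D/3$ can be scaled online at a cost within $O(\log^3(2+k))$ of the optimum, without relaxing the deadline or the buffers. For a bounded number $k$ of start-up scales, the price of not knowing the traffic does not grow with the chain or with the load. With fixed buffers it is $O((\log\log n)^3)$ for every $k$.

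Three questions remain open. We do not know whether the dependence on $k$, which enters only through (10), is necessary. The constants are large, and we give no efficient method for evaluating $\Phi_V$ or the weights (2). Finally, the result does not cover forwarding graphs in which several flows share functions.
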